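# Sharp Analysis of the Insensitive Parameter in Support Vector Regression and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the insensitive parameter $\epsilon$ can move the output of kernel regularization with the $\epsilon$-insensitive pinball loss. Under a noise condition of type $q$, Xiang, Hu, and Zhou bounded this effect by $\epsilon^{1/q}$, although the minimizer of the risk moves by at most $\epsilon$. An example with a Gaussian kernel and a discrete marginal distribution shows that the range of $\epsilon$ in their theorem on smooth kernels cannot be enlarged. For regular marginals a different power appears. Consider the periodic Sobolev kernel of integer order $\nu\ge2$ in one variable, a marginal density bounded above and below, a target in the hypothesis space, and noise uniformly of type $q\ge2$. We prove that the worst-case $L^2$ error has exact order $\epsilon^{\nu/(1+q(\nu-1))}$ whenever this quantity polynomially dominates the known bound for $\epsilon=0$. For $q=2$ and the standard regularization parameter, $\epsilon=m^{-\beta}$ keeps the rate $m^{-\nu/(2\nu+1)}$ for all such distributions if and only if $\beta\ge(2\nu-1)/(2\nu+1)$.

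## 1. Introduction and Motivation

This paper asks how wide the insensitive zone of a kernel method may be before its learning rate suffers.

Let $X$ be a compact metric space and $\mathcal H_K$ the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$. For a fixed $0<\tau<1$, the target is the *quantile regression function* $f_\rho$, whose value at $x$ is a $\tau$-quantile of $\rho(\cdot|x)$.

Xiang, Hu, and Zhou [1] analyzed the *$\epsilon$-insensitive pinball loss*
$$\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+\tag{1.1}$$
and the scheme
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\},\qquad\lambda=m^{-\alpha},\quad\epsilon=m^{-\beta}.\tag{1.2}$$
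The case $\tau=1/2$ is support vector regression [2]. The case $\epsilon=0$ is quantile regression with the pinball loss $\psi_\tau=\psi_\tau^0$. Sample points with residuals smaller than $\epsilon$ drop out of the solution, so one wants $\epsilon$ as large as accuracy permits.

Two known facts suggest different prices for $\epsilon$. The analysis in [1] uses the relation
$$\psi_\tau-\epsilon\le\psi_\tau^\epsilon\le\psi_\tau\tag{1.3}$$
from [3]. It adds $\epsilon$ to the excess risk, and hence $\epsilon^{1/q}$ to the error under a noise condition of type $q$. On the other hand, the minimizer of the $\epsilon$-insensitive risk over all measurable functions stays within $\epsilon$ of $f_\rho$ (see [4] and [5, Proposition 1]). One might therefore expect that the true price is $\epsilon$.

We show that this expectation fails. Noise concentrated at scale $\epsilon$ can prescribe the derivatives of $f_{\mathbf z}$ on a very short interval. The regularizer then carries these derivatives over a much longer interval. For arbitrary marginals this makes the power $1/q$ sharp. For Sobolev kernels in one variable and regular marginals we find the exact power, which lies strictly between $1/q$ and $1$ when no upper bound on the concentration of the noise is assumed.

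## 2. Main Results on the Insensitive Parameter

Put $\tau_0=\min\{\tau,1-\tau\}$. As in [1], errors are measured after the projection $\pi(f)=\max\{-1,\min\{1,f\}\}$.

### 2.1. Gaussian Kernels and Sobolev Kernels

The following noise condition is due to Steinwart and Christmann [6, 7].

**Definition 2.1.** Let $p\in(0,\infty]$ and $q>1$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if there are $a_x\in(0,2]$ and $b_x>0$, with $(b_xa_x^{q-1})^{-1}\in L^p_{\rho_X}$, such that for all $x\in X$ and $0\le t\le a_x$,
$$\rho\big((f_\rho(x)-t,f_\rho(x))\,|\,x\big)\ge b_xt^{q-1},\qquad\rho\big((f_\rho(x),f_\rho(x)+t)\,|\,x\big)\ge b_xt^{q-1}.\tag{2.1}$$

The *Sobolev kernel* of integer order $\nu\ge2$ is the kernel on $\mathbb T=\mathbb R/\mathbb Z$ with $\mathcal H_K=H^\nu(\mathbb T)$ and
$$\|f\|_K^2=\|f\|^2+\|f^{(\nu)}\|^2 .$$
Here $\|\cdot\|$ is the norm of $L^2(\mathbb T,dx)$.

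**Definition 2.2.** Let $K$ be a Sobolev kernel, $q\ge2$, $0\le\kappa\le q-1$, and $\Gamma\ge2^q/\tau_0$. The class $\mathcal P(q,\kappa,\Gamma)$ consists of the measures $\rho$ such that

- (A1) $\rho_X$ has a density with values in $[1/\Gamma,\Gamma]$, and $\|f_\rho\|_K\le\Gamma$;
- (A2) condition (2.1) holds with $b_xa_x^{q-1}\ge1/\Gamma$ for all $x$;
- (A3) $\rho(|y-f_\rho(x)|\le t\,|\,x)\le\Gamma t^\kappa$ for all $x$ and $0<t\le1$.

Condition (A3) is empty when $\kappa=0$. The following special case of our results is proved in Section 6.

**Theorem 2.3.**

*(a) Let $K$ be a Gaussian kernel on a compact set $X\subset\mathbb R^d$ containing a segment. Let $p\in(0,\infty]$, $\alpha=(p+1)/(p+2)$, and $0<\beta<\alpha$. There is a measure $\rho$ with $f_\rho=0$ and a $\tau$-quantile of $p$-average type $2$ for which the error of $\pi(f_{\mathbf z})$ in $L^{2p/(p+1)}_{\rho_X}$ is not $O(m^{-\theta})$ in probability for any $\theta>\beta/2$.*

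*(b) Let $K$ be the Sobolev kernel of order $\nu\ge2$, $\alpha=2\nu/(2\nu+1)$, and $0<\beta\le\infty$. For $\rho\in\mathcal P(2,0,\Gamma)$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z})-f_\rho\|_{L^2_{\rho_X}}\le C\sqrt{\log\tfrac3\delta}\,\Big(m^{-\nu/(2\nu+1)}+\epsilon^{\nu/(2\nu-1)}\Big),\tag{2.2}$$
*where $C$ does not depend on $m$, $\delta$, or $\rho$. The error is $O(m^{-\nu/(2\nu+1)})$ in probability for every $\rho$ in this class if and only if*
$$\beta\ge\frac{2\nu-1}{2\nu+1}.$$

Theorem 2.3 of [1] gives every power index below $\alpha/2$ when $\beta\ge\alpha$. By part (a), that range of $\beta$ is the largest possible. The rate in part (b) is the classical optimal rate for smoothness $\nu$ [8].

### 2.2. General Upper and Lower Bounds

Define
$$\gamma=\frac{\nu+\kappa(\nu-1)}{1+q(\nu-1)}\in\Big(\frac1q,1\Big],\qquad\vartheta_0=\min\Big\{\frac\alpha q,\ \frac{2\nu-\alpha}{4\nu(q-1)+2-q}\Big\}.\tag{2.3}$$

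**Theorem 2.4.** *Let $K$ be the Sobolev kernel of order $\nu\ge2$, $0<\alpha\le1$, and $0<\beta\le\infty$. For $\rho\in\mathcal P(q,\kappa,\Gamma)$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z})-f_\rho\|_{L^2_{\rho_X}}\le C\sqrt{\log\tfrac3\delta}\,\big(m^{-\vartheta_0}+\epsilon^\gamma\big),\tag{2.4}$$
*where $C$ does not depend on $m$, $\delta$, or $\rho$.*

**Theorem 2.5.** *In the setting of Theorem 2.4, suppose that $\beta\gamma<\vartheta_0$.*

*(a) There are $c>0$ and measures $\rho_m\in\mathcal P(q,\kappa,\Gamma)$ such that, for a sample of size $m$ from $\rho_m$, one has $\|\pi(f_{\mathbf z})-f_{\rho_m}\|\ge c\,\epsilon^\gamma$ with probability tending to one.*

*(b) There is a single $\rho\in\mathcal P(q,\kappa,\Gamma)$ such that $\|\pi(f_{\mathbf z})-f_\rho\|\ge\epsilon^\gamma/\log m$ with probability tending to one along a sequence of sample sizes.*

*All these measures have uniform marginal and quantile function zero.*

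For arbitrary marginals we can treat more kernels. Suppose that $X$ contains an arc, identified with $[0,1]$, on which the following hold.

- (K1) Every $f\in\mathcal H_K$ is differentiable, and $|f'(t)-f'(t')|\le C\|f\|_K|t-t'|^{1/2}$.
- (K2) For each finite $S\subset[0,1]$ and $t_0\in(0,1)\setminus S$, some $G\in\mathcal H_K$ vanishes on $S\cup\{t_0\}$ and has $G'(t_0)=1$.

Sobolev kernels of order $\nu\ge2$ satisfy both conditions. So does a Gaussian kernel on a segment, since its norm controls second derivatives and its space contains all polynomial multiples of a Gaussian.

**Theorem 2.6.** *Assume (K1) and (K2). Let $q>1$, $0<\beta\le\alpha$, and $\beta<q/(2q-2)$. There is a measure $\rho$ with $f_\rho=0$, satisfying (2.1) with $a_x=1$ and $b_x=\tau_0/2$, and a sequence of sample sizes along which, for every $r>0$,*
$$\operatorname{Prob}\Big\{\|\pi(f_{\mathbf z})-f_\rho\|_{L^r_{\rho_X}}\ge\frac{\epsilon^{1/q}}{\log m}\Big\}\to1.\tag{2.5}$$

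### 2.3. Comparison with Earlier Bounds

For $\epsilon=0$, the index $\vartheta_0$ is the one given by [7, Theorems 2.7 and 3.1]. Optimal rates for smoothing splines with a fixed nonsmooth loss are proved in [9]. The new part of (2.4) is the term $\epsilon^\gamma$.

For a varying $\epsilon$, the analyses in [1, 3], and their extension to $q$-norm losses in [5], charge order $\epsilon$ to the excess risk. It is shown in [6] that support vector regression with a fixed $\epsilon$ need not estimate the median. We know of no earlier lower bound showing that the zone can cause an error of larger order than $\epsilon$.

For $q=2$ and $\alpha=2\nu/(2\nu+1)$, the table gives the smallest $\beta$ for which the effect of the zone is $O(m^{-\nu/(2\nu+1)})$.

| Assumptions | Effect of the zone | Smallest $\beta$ | Case $\nu=2$ |
|---|---|---|---|
| arbitrary marginal ([1] and Theorem 2.6) | $\epsilon^{1/2}$ | $2\nu/(2\nu+1)$ | $4/5$ |
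| $\mathcal P(2,0,\Gamma)$ | $\epsilon^{\nu/(2\nu-1)}$ | $(2\nu-1)/(2\nu+1)$ | $3/5$ |
| $\mathcal P(2,1,\Gamma)$ | $\epsilon$ | $\nu/(2\nu+1)$ | $2/5$ |

The last row covers bounded conditional densities. Our examples have atoms at distances of order $\epsilon$ from the quantile, which (2.1) permits.

Theorem 2.4 is limited to one variable and $p=\infty$. Its norm is that of [1] when $q=2$, and is weaker when $q>2$.

Three familiar ideas enter the proofs. Testing a higher-order equation against a weighted copy of its solution is the weighted positivity method of Maz'ya; see [10]. Here the weight must be built from the solution itself. Theorem 2.6 exploits a leverage effect akin to the instability of least absolute deviation lines [11]. Superposing examples at widely separated sample sizes is a standard way to obtain a single distribution [12].

## 3. Local Insensitive Relation and Error Decomposition

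Except in the proofs of Theorems 2.6 and 2.3(a), $K$ is from now on the Sobolev kernel and $n=\nu-1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\tau,\nu,q,\kappa,\Gamma,\alpha,\beta$.

We replace (1.3) by a relation that charges $\epsilon$ only where both the error and the noise are small.

**Lemma 3.1.** *Let $u,e\in\mathbb R$, $0\le w\le1$, and $v=wu$. Every subgradient $\xi$ of $\psi^\epsilon_\tau$ at $u-e$ satisfies*
$$\xi v\ge2\big[\psi_\tau(v/2-e)-\psi_\tau(-e)\big]-2\epsilon w\,\mathbf 1\{|u|\le2\epsilon,\ |e|\le\epsilon\}.\tag{3.1}$$

*Proof.* The case $u=0$ is trivial, and the reflection $(u,e,\tau)\mapsto(-u,-e,1-\tau)$ lets us assume $u>0$. Put $\zeta=1-\tau$ if $e<u/2$, and $\zeta=-\tau$ otherwise. By convexity,
$$2[\psi_\tau(v/2-e)-\psi_\tau(-e)]\le\zeta v.$$
Both $\xi$ and $\zeta$ lie in $[-\tau,1-\tau]$, which proves (3.1) when the indicator equals one.

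Otherwise we show that $\xi\ge\zeta$. This is clear unless $e<u/2$. In that case, either $u>2\epsilon$ and $u-e>u/2>\epsilon$, or $u\le2\epsilon$, which forces $e<-\epsilon$ and again $u-e>\epsilon$. Thus $\xi=1-\tau$. □

Since $f_{\mathbf z}$ minimizes (1.2), there are subgradients $\xi_i$ of $\psi_\tau^\epsilon$ at $f_{\mathbf z}(x_i)-y_i$ such that
$$\frac1m\sum_{i=1}^m\xi_iv(x_i)+2\lambda\langle f_{\mathbf z},v\rangle_K=0\qquad\text{for all }v\in\mathcal H_K.\tag{3.2}$$
Write $\mathcal E(f)=\int\psi_\tau(f(x)-y)\,d\rho$, and let $\mathcal E_{\mathbf z}$ be its empirical version.

**Lemma 3.2.** *Let $f_\rho\in\mathcal H_K$, $\bar\epsilon\ge\epsilon$, and*
$$\mu=\frac1m\sum_{i=1}^m\mathbf 1\{|y_i-f_\rho(x_i)|\le\bar\epsilon\}\,\delta_{x_i}.\tag{3.3}$$
*Let $u=f_{\mathbf z}-f_\rho$ and $v=wu$, where $w:\mathbb T\to[0,1]$ is smooth and may depend on $\mathbf z$. Then*
$$\mathcal E_{\mathbf z}(f_\rho+v/2)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\int u^{(\nu)}v^{(\nu)}\le\lambda\|f_\rho\|_K\|v\|_K+\bar\epsilon\int_{\{|u|\le2\bar\epsilon\}}w\,d\mu.\tag{3.4}$$

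*Proof.* Apply Lemma 3.1 to each term of (3.2), with $e=y_i-f_\rho(x_i)$. Since $\int uv\ge0$, we also have $\langle f_{\mathbf z},v\rangle_K\ge\int u^{(\nu)}v^{(\nu)}-\|f_\rho\|_K\|v\|_K$. □

## 4. Estimating Sample Error and the Uniform Norm

For $0<L\le1$, we use the scaled norm that is customary for smoothing splines (see [9]):
$$\|v\|_L^2=\|v\|^2+L^{2\nu}\|v^{(\nu)}\|^2.$$
Note that $\|v\|_K\le L^{-\nu}\|v\|_L$.

**Proposition 4.1.** *Fix a 1-Lipschitz function $\psi$, a function $g\in\mathcal H_K$, and $a>0$. Put*
$$\Delta_{\mathbf z}(v)=\frac1m\sum_{i=1}^m\big[\psi(g(x_i)+v(x_i)-y_i)-\psi(g(x_i)-y_i)\big],\qquad\Delta(v)=\mathbf E\,\Delta_{\mathbf z}(v).$$
*With confidence $1-\delta$, every $v\in\mathcal H_K$ satisfies*
$$\Delta(v)-\Delta_{\mathbf z}(v)\le Ca\sqrt{\frac{\log(3/\delta)}{mL}}\Big(1+\frac{\|v\|_L}a\Big)^{3/2}.\tag{4.1}$$

*Proof.* The reproducing kernel of $\|\cdot\|_L$ has diagonal value $\sum_{k\in\mathbb Z}(1+(2\pi kL)^{2\nu})^{-1}\le C/L$. Thus $\|v\|_\infty\le Ct/\sqrt L$ on the ball $\|v\|_L\le t$, and the Rademacher average of this ball is at most $Ct/\sqrt{mL}$. Symmetrization, the contraction principle, and the bounded differences inequality [13] give, with confidence $1-\delta'$,
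$$\sup_{\|v\|_L\le t}\big(\Delta(v)-\Delta_{\mathbf z}(v)\big)\le Ct\sqrt{\log(3/\delta')/(mL)}.$$
Use this with $t=2^ja$ and $\delta'=2^{-j-1}\delta$ for all $j\ge0$. For a given $v$, take the least $j$ with $\|v\|_L\le2^ja$. Then $2^j\le2(1+\|v\|_L/a)$ and $\log(3/\delta')\le C2^j\log(3/\delta)$, which gives (4.1). □

Two elementary facts about derivatives will be used repeatedly.

**Lemma 4.2.** *Let $I$ be a compact interval and $u\in H^\nu(I)$. With $C$ depending only on $\nu$,*
$$\min_I|u^{(n)}|\le C|I|^{-\nu}\int_I|u|.\tag{4.2}$$
*If $|u|\le e$ at $\nu$ points of $I$ with mutual distances at least $\ell$, then*
$$\sup_I|u^{(k)}|\le C|I|^{n-k}\Big(e\ell^{-n}+\int_I|u^{(\nu)}|\Big),\qquad0\le k\le n.\tag{4.3}$$

*Proof.* An $n$th difference of $u$ with step $|I|/\nu$ has modulus at least $(|I|/\nu)^n\min_I|u^{(n)}|$. Integrating over its base point gives (4.2).

For (4.3), the mean value theorem for divided differences gives, for each $k\le n$, a point of $I$ where $|u^{(k)}|\le2^ke\ell^{-k}\le2^ke\ell^{-n}|I|^{n-k}$. Integrate from these points, starting with $k=n$ and going down. □

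**Proposition 4.3.** *Assume (A1) and $0<\alpha\le1$. There is a constant $M_0\ge1$ such that, for $m\ge C$, one has $\|f_{\mathbf z}\|_\infty\le M_0$ with probability at least $1-\exp(-cm\lambda^{1/(2\nu)})$.*

*Proof.* Put $h_0=\lambda^{1/(2\nu)}\ge m^{-1/4}$, and let $\mu_m$ be the empirical measure of the $x_i$. Apply Chernoff's bound to a partition of $\mathbb T$ into equal intervals of length between $h_0/(8\nu)$ and $h_0/(4\nu)$. With the stated probability,
$$c|I|\le\mu_m(I)\le C|I|\quad\text{for all intervals with }h_0/\nu\le|I|\le1.\tag{4.4}$$

Write $f=f_{\mathbf z}$ and $M=\|f\|_\infty=|f(x_0)|$, and assume $M\ge1$. Comparison with the zero function in (1.2) gives $M\le C\lambda^{-1/2}$. Hence $h=(\lambda M)^{1/(2\nu)}$ lies in $[h_0,C\lambda^{1/(4\nu)}]$. Let $R\ge2$ be a constant to be chosen, and let $m$ be so large that $Rh\le1/2$.

Fix a smooth $0\le\phi\le1$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put
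$$\tilde f(t)=f(x_0+Rht),\qquad E_k^2=\int_{-1}^1\phi^{2k}|\tilde f^{(k)}|^2.$$
Integration by parts gives $E_k^2\le E_{k-1}E_{k+1}+CE_{k-1}E_k$ for $1\le k\le n$. By induction, $E_k\le\eta E_\nu+C_\eta E_0$ for all $k\le n$ and $\eta>0$. Since $|(\phi^{2\nu})^{(j)}|\le C\phi^{2\nu-j}$,
$$\int\tilde f^{(\nu)}(\phi^{2\nu}\tilde f)^{(\nu)}\ge E_\nu^2-CE_\nu\sum_{k\le n}E_k\ge\tfrac12E_\nu^2-CM^2.$$

As $|y_i|\le1$ and $\epsilon\le1$, we have $\xi_if(x_i)\ge\tau_0|f(x_i)|-4$. Take $v(x)=\phi^{2\nu}((x-x_0)/(Rh))f(x)$ in (3.2). With $J=[x_0-h,x_0+h]$ and $\omega=R^{1-2\nu}+R/M$, this yields
$$\lambda\int_J|f^{(\nu)}|^2+\tau_0\int_J|f|\,d\mu_m\le C\lambda M^2(Rh)^{1-2\nu}+CRh=C\omega Mh.$$

Split $J$ into $2\nu$ equal parts. By (4.4), each contains a point where $|f|\le C\omega M$. Apply (4.3) with $k=0$ to the points in every second part, and use the Cauchy–Schwarz inequality. We obtain $M\le C(\omega+\sqrt\omega)M$, so $\omega\ge c_0$ for a constant $c_0>0$ independent of $R$. Choosing $R^{1-2\nu}\le c_0/2$ gives $M\le2R/c_0$. □

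## 5. Deriving Convergence Rates by Weighted Truncation

For a first-order penalty, one could test (3.2) with the truncation $(|u|-2\epsilon)_+\operatorname{sign}u$, and the last term of (3.4) would vanish. For $\nu\ge2$ this function need not lie in $\mathcal H_K$. Our substitute rests on the fact that a concave quadratic weight produces a term of favorable sign.

**Lemma 5.1.** *There are constants $c_1,\dots,c_\nu$, with $c_1=-\nu^2/2$, such that for smooth $w$ and $u\in H^\nu$ with a common period, the integrals over a period satisfy*
$$\int u^{(\nu)}(wu)^{(\nu)}=\int w|u^{(\nu)}|^2+\sum_{j=1}^\nu c_j\int w^{(2j)}|u^{(\nu-j)}|^2.\tag{5.1}$$

*Proof.* Polarize both sides and evaluate on the pair $e^{i\xi x}$, $e^{i\eta x}$. The claim reduces to
$$\tfrac12(\xi^{2\nu}+\eta^{2\nu})=\sum_{j=0}^\nu(-1)^jc_j(\xi+\eta)^{2j}(-\xi\eta)^{\nu-j}$$
with $c_0=1$. An expansion of this form exists because the left side is symmetric and homogeneous. Setting $\xi=e^t$ and $\eta=-e^{-t}$ gives $\cosh2\nu t=\sum_j(-1)^jc_j(2\sinh t)^{2j}$. Hence $c_0=1$ and $c_1=-\nu^2/2$. □

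**Lemma 5.2.** *Let $0<\ell\le L\le1$, $\bar\epsilon>0$, and $A=\bar\epsilon(L/\ell)^n$. Let $\mu$ be a measure on $\mathbb T$ giving mass at most $\Lambda$ to every closed ball of radius $\ell$. For every $u\in H^\nu(\mathbb T)$ there are a smooth $w:\mathbb T\to[0,1]$ and a number $N\ge0$ such that, with $v=wu$ and $V=\|v\|/A$,*
$$L^{2\nu}\int u^{(\nu)}v^{(\nu)}\ge A^2\big(N^2-C_\nu(1+V^2)\big),\tag{5.2}$$
$$\|u\|+\|v\|_L\le C_\nu A(1+N+V),\tag{5.3}$$
$$\int_{\{|u|\le2\bar\epsilon\}}w\,d\mu\le C_\nu\frac\Lambda L(1+N).\tag{5.4}$$
*The constant $C_\nu$ depends only on $\nu$.*

*Proof.* Constants in this proof depend only on $\nu$. Replace $u(x)$ by $u(Lx)/A$ and $\ell$ by $\ell/L$. We then work on the line with period $P=1/L\ge1$, and the set in (5.4) becomes $E=\{|u|\le2\ell^n\}$ with $\ell\le1$. Write $\langle\cdot\rangle$ for the mean over a period, so that $V^2=\langle v^2\rangle$. All choices below are made periodically.

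*Step 1: a partition.* Let $S$ be a maximal $\ell$-separated subset of $E$ in $\mathbb R/P\mathbb Z$. Discard fewer than $n$ of its points so that the number remaining is a multiple of $n$. If any remain, list their lifts in increasing order as $(s_j)_{j\in\mathbb Z}$, and call the intervals $[s_{jn},s_{(j+1)n}]$ *cells*.

A cell $J$ is *flat* if $|J|\le1$ and $\int_J|u^{(\nu)}|\le1$. By (4.3), on a flat cell
$$|u^{(k)}|\le C|J|^{n-k},\qquad0\le k\le n.\tag{5.5}$$

Consider the components of the complement of the flat cells. A component shorter than $3$ is called a *gap*. In any other component, the two end pieces of length $1$ are gaps, and the rest is cut into *blocks* with lengths in $[1,2]$. If there is no flat cell, the whole period is cut into blocks. Flat cells, blocks, and gaps now tile the line, and every gap touches a flat cell.

*Step 2: the weight.* List the flat cells and blocks together, in increasing order, as $I_i=[l_i,r_i]$. Put $g_i=r_{i+1}-l_i$. Then $g_i\le5$, and the sum of the $g_i$ over a period is at most $2P$.

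Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1/2,\infty)$. Define $w=\sum_iw_i$, where
$$w_i(x)=\frac{(x-l_i)(r_{i+1}-x)}{25}\,\chi\Big(\frac{x-l_i}{|I_i|}\Big)\chi\Big(\frac{r_{i+1}-x}{|I_{i+1}|}\Big).$$
At most two terms are nonzero at any point, so $0\le w\le1/2$. The weight has three further properties.

- On a gap, $w$ is a quadratic polynomial with $w''=-2/25$ and $|w'|\le1$.
- On $I_i$ we have $w=w_{i-1}+w_i$, and differentiation gives
$$|w^{(j)}|\le C(g_{i-1}+g_i)|I_i|^{1-j},\qquad0\le j\le2\nu.\tag{5.6}$$
In particular, $|w'|\le C$ everywhere.
- On a block $I_i$ we have $w\ge1/50$. Indeed, on its right half $x-l_i\ge1/2$, $r_{i+1}-x\ge1$, and both cutoffs in $w_i$ equal one. On its left half the same argument applies to $w_{i-1}$.

With $\Omega$ the union of the gaps, set
$$N^2=\tfrac12\big\langle w|u^{(\nu)}|^2\big\rangle+\tfrac{\nu^2}{25}\big\langle\mathbf 1_\Omega|u^{(n)}|^2\big\rangle.$$

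*Step 3: proof of (5.2).* We estimate the sum in (5.1) piece by piece. On a gap its integrand is exactly $(\nu^2/25)|u^{(n)}|^2$.

On a flat cell $I_i$, (5.5) and (5.6) give
$$\int_{I_i}|w^{(2j)}|\,|u^{(\nu-j)}|^2\le C(g_{i-1}+g_i)|I_i|^{(1-2j)+(2j-2)+1}=C(g_{i-1}+g_i).$$
The flat cells therefore contribute at most $CP$ in modulus per period.

On a block $I$, the standard interpolation inequality for intermediate derivatives and the bound $w\ge1/50$ give, for every $\eta>0$,
$$\sum_{k\le n}\int_I|u^{(k)}|^2\le\eta\int_Iw|u^{(\nu)}|^2+C_\eta\int_Iv^2.\tag{5.7}$$
The derivatives of $w$ are bounded there. For small $\eta$, the block thus contributes at most $\frac12\int_Iw|u^{(\nu)}|^2+C\int_Iv^2$ in modulus.

Adding these estimates gives $\langle u^{(\nu)}v^{(\nu)}\rangle\ge N^2-C(1+V^2)$, which is (5.2).

*Step 4: proof of (5.3).* By Leibniz's rule and $w^2\le w$, it suffices to bound the mean of
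$$u^2+\sum_{j=1}^\nu|w^{(j)}u^{(\nu-j)}|^2$$
by $C(1+N^2+V^2)$. On flat cells this function is bounded, by (5.5) and (5.6). On blocks we use (5.7).

A gap $I$ has an endpoint at which $u,\dots,u^{(n)}$ are bounded, by (5.5). Integrating from that endpoint gives $\sum_{k\le n}\int_I|u^{(k)}|^2\le C\int_I(1+|u^{(n)}|^2)$. This proves (5.3).

*Step 5: proof of (5.4).* Every cell $J$ satisfies
$$\max_Jw\le C|J|+\int_Jw|u^{(\nu)}|.$$
For a flat cell this follows from (5.6), and for $|J|>1$ it is trivial. In the remaining case $\int_J|u^{(\nu)}|>1$. Then $\min_Jw\le\int_Jw|u^{(\nu)}|$, and we use $|w'|\le C$.

Summing over the cells in a period and applying the Cauchy–Schwarz inequality,
$$\sum_{s\in S}w(s)\le n+n\sum_J\max_Jw\le CP(1+N).$$
The balls of radius $\ell$ about the points of $S$ cover $E$, and $\#S\le P/\ell$. Therefore
$$\int_Ew\,d\mu\le\Lambda\sum_{s\in S}(w(s)+C\ell)\le C\Lambda P(1+N).\qquad\square$$

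We can now prove the upper bound.

*Proof of Theorem 2.4.* Put $\vartheta=\min\{\vartheta_0,\beta\gamma\}$ and $A=m^{-\vartheta}\sqrt{\log(3/\delta)}$. The error never exceeds $2$, so we may assume that $A$ is smaller than any prescribed constant. Then $m$ is large, $\lambda\le A^q$, and $\epsilon^\gamma\le A$.

For a constant $R\ge1$ to be chosen, define
$$L=R(\lambda A^{2-q})^{1/(2\nu)},\qquad\bar\epsilon=A^{1/\gamma},\qquad\ell=L(\bar\epsilon/A)^{1/n}.$$
Then $\epsilon\le\bar\epsilon\le A$, $m^{-1/4}\le L\le RA^{1/\nu}\le1$, and $A=\bar\epsilon(L/\ell)^n$. The definitions (2.3) and the inequality $4\nu(q-1)+2-q\ge4\nu$ give
$$mLA^{2q-2}\ge\log\tfrac3\delta,\qquad m\lambda^{1/(2\nu)}A^2\ge\log\tfrac3\delta,\qquad\bar\epsilon^{\,\kappa+1}\ell/L=A^q.\tag{5.8}$$

We use three events, each of probability at least $1-\delta/3$.

The first is $\|f_{\mathbf z}\|_\infty\le M_0$. It is supplied by Proposition 4.3 and the second relation in (5.8).

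The second is (4.1) with $\psi=\psi_\tau$, $g=f_\rho$, and $a=A$. By the first relation in (5.8), its right side is at most $CA^q(1+\|v\|_L/A)^{3/2}$.

The third concerns the measure $\mu$ in (3.3). Put $\Lambda_0=\bar\epsilon^{\,\kappa}\ell=LA^q/\bar\epsilon$. Then
$$m\Lambda_0\ge mLA^{q-1}\ge\max\{(mL)^{1/2},\log(3/\delta)\}\ge\max\{m^{3/8},\log(3/\delta)\}.$$
Divide $\mathbb T$ into $\lceil1/\ell\rceil\le m$ equal intervals. For each such interval $I$, the count $m\mu(I)$ is binomial with mean at most $\Gamma^2m\Lambda_0$, by (A1) and (A3). By Chernoff's bound, it exceeds $(2\Gamma^2+4)m\Lambda_0$ with probability at most $e^{-4m\Lambda_0}\le\delta/(3m)$. Outside these events, $\mu$ satisfies the hypothesis of Lemma 5.2 with $\Lambda=C\Lambda_0$.

Now apply Lemma 5.2 to $u=f_{\mathbf z}-f_\rho$ and insert the resulting $v$ in (3.4). Since $\lambda L^{-\nu}\le A^{q-1}$ and $\bar\epsilon\Lambda_0/L=A^q$, the bounds (5.3) and (5.4) show that the right side of (3.4) is at most $CA^q(1+N+V)$.

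For the left side, use [7, Proposition 4.1]. It shows that the conditional excess pinball risk at $f_\rho(x)+t$, for $t\ge0$, is at least $\int_0^t\rho((f_\rho(x),f_\rho(x)+s)|x)\,ds$, with the symmetric bound for $t\le0$. By (A2), the integrand is at least $\Gamma^{-1}\min\{s/2,1\}^{q-1}$. As $|v|\le M_0+1$ and $q\ge2$, (A1) gives
$$\mathcal E(f_\rho+v/2)-\mathcal E(f_\rho)\ge c_*\int|v|^q\ge c_*A^qV^q\ge c_*A^q(V^2-1),$$
where $c_*>0$ does not depend on $R$.

Combine this with (4.1), (5.2), and the identity $\lambda L^{-2\nu}=R^{-2\nu}A^{q-2}$. After division by $A^q$, (3.4) becomes
$$(c_*-C_\nu R^{-2\nu})V^2+R^{-2\nu}N^2\le C(1+N+V)^{3/2}.$$
Choose $R$ with $C_\nu R^{-2\nu}\le c_*/2$. Then $N+V\le C$, and (5.3) gives $\|u\|\le CA$. The projection does not increase the error, so (2.4) follows. □

## 6. Deriving Lower Bounds by Two-Point Noise

Our examples use two kinds of noise. The first is the law $Q$ with density $\tau(q-1)|y|^{q-2}$ on $[-1,0)$ and $(1-\tau)(q-1)y^{q-2}$ on $(0,1]$. The second is the *pin* of width $\epsilon\le1/2$ at $t$,
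$$D_t^\epsilon=\tau\delta_{t-\epsilon}+(1-\tau)\delta_{t+\epsilon},\qquad|t|\le\epsilon/2.$$
By the *$\epsilon$-risk* of a law we mean the convex function $t\mapsto\mathbf E\,\psi^\epsilon_\tau(t-y)$. Direct calculation gives four facts.

- (P1) Any mixture of $Q$ and pins in which $Q$ has weight at least $1/2$ has $\tau$-quantile $0$. It satisfies (2.1) with $a_x=1$ and $b_x=\tau_0/2$.
- (P2) The $\epsilon$-risk of $D_t^\epsilon$ vanishes at $t$ and is at least $\tau(1-\tau)|v|$ at $t+v$.
- (P3) For a pin of width $\epsilon'>2\epsilon$, the $\epsilon$-risk is constant, and hence minimal, on $|t|\le\epsilon'/2-\epsilon$.
- (P4) With $F(t)=Q((-\infty,t])-\tau$, the $\epsilon$-risk of $Q$ has derivative $d(t)=(1-\tau)F(t-\epsilon)+\tau F(t+\epsilon)$. In particular $d(0)=0$. For $q\ge2$ it follows that $|d(t)|\le(q-1)|t|(|t|+\epsilon)^{q-2}$.

Thus a pin pulls the estimate toward a prescribed value without changing the quantile.

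Assume now the hypotheses of Theorem 2.5, and put
$$B=\epsilon^\gamma,\qquad L=\big\lceil(\lambda B^{2-q})^{-1/(2\nu)}\big\rceil^{-1},\qquad\ell=\tfrac L4(\epsilon/B)^{1/n}.$$
Let $U$ be the union of the intervals $U_j=[jL,jL+\ell]$ for $0\le j<1/L$. Since $\beta\gamma<\vartheta_0$, we have $\lambda\le B^q$ and
$$B^{q-2}\le\lambda L^{-2\nu}\le4^\nu B^{q-2},\qquad\frac{mLB^{2q-2}}{\log m}\to\infty,\qquad\epsilon^{\kappa+1}|U|=\frac{B^q}4.\tag{6.1}$$

Fix a smooth 1-periodic $G$ with $|G|\le1$ and $G(t)=t^n$ on $[0,1/4]$. For $0<\sigma\le1$, put $g(x)=\sigma BG(x/L)$. Then $|g|\le\epsilon/4$ on $U$.

**Proposition 6.1.** *Let $0<s\le1/4$. Let $\rho'$ be a fixed measure with uniform marginal whose conditional laws are mixtures of $Q$, with weight at least $1/2+s$, and pins whose widths lie in a fixed finite set. Obtain $\rho_m$ from $\rho'$ by moving weight $s\epsilon^\kappa$ from $Q$ to $D^\epsilon_{g(x)}$ at each $x\in U$. For suitable $\sigma=\sigma(s)$ and $c(s)>0$, one has $\|\pi(f_{\mathbf z})\|\ge c(s)B$ with probability tending to one under $\rho_m$.*

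*Proof.* By Proposition 4.3, $|\pi(f_{\mathbf z})|\ge|f_{\mathbf z}|/M_0$ with probability tending to one. It therefore suffices to bound $\|f_{\mathbf z}\|$ from below, and we may assume $\|f_{\mathbf z}\|\le\sigma B$. Put
$$v=f_{\mathbf z}-g,\qquad N=L^\nu\|f_{\mathbf z}^{(\nu)}\|/(\sigma B).$$
Then $\|v\|\le2\sigma B$ and $\|v\|_L\le C\sigma B(1+N)$. The constants $c$ and $C$ in this proof do not depend on $s$, $\sigma$, or $\rho'$.

Use Proposition 4.1 with $\psi=\psi^\epsilon_\tau$, this $g$, $a=\sigma B$, and $\delta=1/m$. For large $m$, (6.1) bounds the right side of (4.1) by $C\sigma^2B^q(1+N)^{3/2}$. Also for large $m$, (P2)–(P4) and convexity give
$$\Delta(v)\ge\tau(1-\tau)s\epsilon^\kappa\int_U|v|-C\sigma B^{q-1}\|v\|.$$
The minimality of $f_{\mathbf z}$ gives $\Delta_{\mathbf z}(v)+\lambda\|f_{\mathbf z}\|_K^2\le\lambda\|g\|_K^2\le C\sigma^2B^q$. Together these yield
$$\sigma^2B^qN^2+\tau(1-\tau)s\epsilon^\kappa\int_U|v|\le C\sigma^2B^q(1+N)^{3/2}.$$
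Hence $N\le C$ and, by (6.1), $\int_U|v|\le C\sigma^2\epsilon|U|/s$.

By Markov's inequality, at least half of the indices $j$ satisfy both
$$\int_{U_j}|v|\le\frac{C\sigma^2\epsilon\ell}s\qquad\text{and}\qquad\int_{jL}^{(j+1)L}|f_{\mathbf z}^{(\nu)}|^2\le C\sigma^2B^2L^{1-2\nu}.\tag{6.2}$$
For such $j$, (4.2) provides $t_j\in U_j$ with $|v^{(n)}(t_j)|\le C\sigma^2BL^{-n}/s$. On $U_j$ we have $g^{(n)}=n!\,\sigma BL^{-n}$. Taking $\sigma$ to be a small multiple of $s$, we get $f_{\mathbf z}^{(n)}(t_j)\ge\sigma BL^{-n}/2$.

By the second bound in (6.2) and the Cauchy–Schwarz inequality, $f_{\mathbf z}^{(n)}\ge\sigma BL^{-n}/4$ on $[t_j,t_j+c'L]$ for a constant $0<c'\le1/2$. Applying (4.2) on this interval gives $\int_{jL}^{(j+1)L}|f_{\mathbf z}|\ge c\sigma BL$. Summing over these $j$ gives $\|f_{\mathbf z}\|\ge c\sigma B$. □

*Proof of Theorem 2.5.* For (a), apply Proposition 6.1 to $\rho^{(0)}=dx\otimes Q$ with $s=1/4$.

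For (b), put $m_0=1$ and $s_k=2^{-k-1}$. Given $\rho^{(k-1)}$, apply Proposition 6.1 to it with $s=s_k$, and let $\rho^{(k)}$ be the resulting measure for a sample size $m_k>m_{k-1}$. The total variation distance between these two measures is at most $\epsilon^\kappa|U|=\epsilon^{q\gamma-1}/4$. This tends to zero because $q\gamma>1$. We can therefore take $m_k$ so large that:

- this distance is at most $2^{-k}/m_{k-1}$;
- $c(s_k)\ge1/\log m_k$;
- the event in Proposition 6.1 has probability at least $1-1/k$.

The limit $\rho$ is within $2^{-k}/m_k$ of $\rho^{(k)}$ in total variation. The laws of samples of size $m_k$ from these two measures are thus within $2^{-k}$, which gives the bound in (b).

It remains to check membership in $\mathcal P(q,\kappa,\Gamma)$. The marginals are uniform, so (A1) and (A2) follow from (P1). For (A3), we have $Q([-t,t])=t^{q-1}\le t^\kappa$. A pin of width $\epsilon$ and weight $s\epsilon^\kappa$ charges $[-t,t]$ only if $t\ge\epsilon/2$, and then by at most $s(2t)^\kappa$. The total is at most $2^qt^\kappa$. □

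When the marginal is unrestricted, pins at two close points can carry a fixed share of the mass. This gives the power $1/q$.

*Proof of Theorem 2.6.* Start from $\rho^{(0)}=\delta_0\otimes Q$ and $m_0=1$. Conditional laws that are not specified are taken to be $Q$.

At step $k$, put $t_k=2^{-k}$ and $s_k=2^{-k-3}/m_{k-1}$. By (K2), choose $G\in\mathcal H_K$ that vanishes at $t_k$ and on the finite support of $\rho_X^{(k-1)}$, with $G'(t_k)=1$. For a constant $\sigma>0$ to be chosen, define
$$a=\sigma\epsilon^{1/q},\qquad L=(\lambda a^{2-q})^{1/2},\qquad\ell=\frac{L\epsilon}{4a},\qquad g=\frac aLG.$$
The assumptions on $\alpha$ and $\beta$ give $L\to0$, $\epsilon/a\to0$, and $\sqrt m\,a^{q-1}\to\infty$. For large $m$ we have $\ell<L<t_k$, $|g(t_k+\ell)|\le\epsilon/2$, and $|g(t_k+L)|\le2a$.

Move mass $s_k$ from the point $0$ to each of $t_k$, $t_k+\ell$, and $t_k+L$. Give the first two points the conditional law $(Q+D^\epsilon_{g(x)})/2$, and the third the law $Q$. Label each observation by the mixture component that produced it.

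For $x$ in the support, let $W_x(t)$ be $1/m$ times the sum of $\psi^\epsilon_\tau(t-y_i)$ over the observations at $x$ that do not come from the two new pins. Let $\omega_x>0$ be the total mass of the component $Q$ at $x$. It does not depend on $m$.

By (P3) and (P4), for large $m$ the right derivative $W_x'(\pm2a)$ has mean $\omega_xd(\pm2a)$, and
$$\tau_0a^{q-1}\le\pm d(\pm2a)\le(3a)^{q-1}.$$
Its variance is at most $1/m$. So, with probability tending to one, $0<\pm W_x'(\pm2a)\le2\omega_x(3a)^{q-1}$ for all $x$ in the support. Each $W_x$ then attains its minimum in $[-2a,2a]$, and
$$\sum_x\big(W_x(g(x))-\min W_x\big)\le8\cdot3^{q-1}a^q.$$

With probability tending to one, each of the four new atoms also receives at least a fraction $\tau_0s_k/4$ of the sample. The function $g$ has zero loss on these observations, and $\lambda\|g\|_K^2=a^q\|G\|_K^2$. Comparing $f_{\mathbf z}$ with $g$ in (1.2) therefore gives, for $v=f_{\mathbf z}-g$,
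$$|v(t_k)|+|v(t_k+\ell)|\le C_ka^q,\qquad\|f_{\mathbf z}\|_K\le C_ka/L,$$
where $C_k$ does not depend on $\sigma$ or $m$.

By the mean value theorem, $|v'|\le C_ka^q/\ell=4C_k\sigma^qa/L$ at some point of $[t_k,t_k+\ell]$. Choose $\sigma$ with $4C_k\sigma^q\le1/4$. Since $g'(t_k)=a/L$, condition (K1) applied to $g$ and $f_{\mathbf z}$ gives
$$f_{\mathbf z}'\ge\Big(\frac34-O(L^{1/2})\Big)\frac aL\ge\frac a{2L}\quad\text{on }[t_k,t_k+L]$$
for large $m$. Thus $f_{\mathbf z}(t_k+L)\ge a/2-C_ka^q\ge a/4$.

Choose $m_k>m_{k-1}$ so large that this last event has probability at least $1-1/k$, that $a\le1$, and that $s_k^k\sigma/4\ge1/\log m_k$. This defines $\rho^{(k)}$.

The limit $\rho$ is within $2^{-k}/m_k$ of $\rho^{(k)}$ in total variation, and it satisfies the noise condition by (P1). Its marginal gives mass $s_k$ to $t_k+L$. Hence, for samples of size $m_k$ from $\rho$, with probability at least $1-1/k-2^{-k}$,
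$$\|\pi(f_{\mathbf z})\|_{L^r_{\rho_X}}\ge s_k^{1/r}\,\frac a4\ge\frac{\epsilon^{1/q}}{\log m_k}\qquad\text{for all }r\ge1/k.\qquad\square$$

The special case stated first now follows.

*Proof of Theorem 2.3.* In part (a) we have $\beta<\alpha\le1$. Theorem 2.6 therefore applies with $q=2$ and $r=2p/(p+1)$.

In part (b), the choices $q=2$, $\kappa=0$, and $\alpha=2\nu/(2\nu+1)$ give $\gamma=\nu/(2\nu-1)$ and $\vartheta_0=\nu/(2\nu+1)$. Theorem 2.4 gives (2.2). The inequality $\beta\gamma\ge\vartheta_0$ is equivalent to $\beta\ge(2\nu-1)/(2\nu+1)$. When it fails, Theorem 2.5(b) provides a measure in the class for which the rate is lost. □
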